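# Reconstruction Error of Exact Flow Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion or Flow Matching model can reconstruct a sample from its noisy version in two ways: with the reverse SDE, which draws from the posterior, or with the deterministic flow. The flow was known to be more accurate for smooth densities at vanishing noise and for data with independent components. We show that it has strictly smaller mean squared error for every distribution with finite second moment other than a point mass, in every dimension and at every noise level. For finitely supported data, the ratio of the two errors tends to $2/\pi$ at small noise. When the error is measured through an arbitrary feature, such as a class label or a perceptual embedding, the flow is still at least as accurate on average over the logarithm of the noise level. At a single level it can lose by an unbounded factor. If posterior sampling is run at a noise level larger by a factor $e^\delta$, the worst-case ratio is $(\frac18+o(1))\log(1/\delta)$.

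## 1 Introduction

Diffusion models [20] and Flow Matching (FM) [13, 14] are often started from a noisy observation $Y_\sigma=X+\sigma Z$ of a data point $X\sim\mu$. This operation underlies diffusion-based compression [21], image editing [15] and the study of when features emerge during generation [12]. The reverse SDE returns a posterior sample, whose mean squared error is twice the minimum mean squared error (MMSE) [5]. The probability flow ODE, which is the continuous-time limit of DDIM [19], returns a deterministic function $T_\sigma(Y_\sigma)$. Both outputs have law $\mu$.

The error of the flow is much less understood. Theis, Salimans, Hoffman and Mentzer [21] proved that, for smooth densities, it is asymptotically half the error of posterior sampling as $\sigma\to0$. They also proved that the flow is the best decoder with output law $\mu$ when $X$ is a rotation of a vector with independent components, and they observed its advantage on images. In general, the best such decoder applies an optimal transport to the posterior mean [8]. A second rectified flow, trained to start from the posterior mean, is at least as accurate as posterior sampling [17]. These results leave the basic question open: is the model's own flow always at least as accurate as posterior sampling? The transport cost inequality of [14] only bounds its error by $4d\sigma^2$, which can exceed the MMSE by an arbitrary factor.

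Our results are related to the work of Pierret, Hertrich, Hurault and Delon [18] on finitely supported targets. They study the singular terminal map through the diffeomorphisms that precede it, and they show that a trajectory which comes close to an atom late enough is captured by it. Capture is a reconstruction guarantee, because it says that the flow respects what the posterior already knows. We prove a quantitative guarantee of a similar kind, without any separation between atoms. Where [18] pulls balls back along the flow, we pull back posterior means.

For a feature $f\in L^2(\mu)$ with values in a separable Hilbert space, we compare

$$
D^f_{\rm flow}(\sigma)=\mathbb E|f(T_\sigma(Y_\sigma))-f(X)|^2,\qquad 
D^f_{\rm post}(\sigma)=2\,\mathbb E\big|f(X)-\mathbb E[f(X)\mid Y_\sigma]\big|^2. \tag{1}
$$

The second quantity is the error of a posterior sample. We drop the superscript when $f$ is the identity.

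**Contributions.** First, we derive an exact formula for $D_{\rm flow}$, which answers the question positively for all distributions and noise levels. It also covers the samplers that interpolate between the ODE and the reverse SDE. Second, we compute the small-noise gain for arbitrary densities and for finitely supported data. Third, we determine what remains true for general features: the comparison holds on average over noise levels, fails at a single level, and is restored by a small change of noise level at a sharp logarithmic cost.

All results concern the exact velocity field in continuous time. They describe the decoder that training and discretization aim to approximate.

## 2 Background on Flow Decoding and Posterior Sampling

**The flow decoder.** Throughout, $\mu$ is a probability measure on $\mathbb R^d$ with finite second moment, $Z$ is a standard Gaussian independent of $X$, and $\|\cdot\|$ is the $L^2$ norm of a random variable. Let $p_r$ be the density of $Y_r=X+rZ$. Let $m_r(y)$ and $C_r(y)$ be the mean and covariance of $X$ given $Y_r=y$. Differentiating the Gaussian kernel gives

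$$
b_r(y):=\mathbb E[Z\mid Y_r=y]=\frac{y-m_r(y)}r=-r\nabla\log p_r(y),\qquad K_r:=\nabla m_r=\frac{C_r}{r^2}\succeq0. \tag{2}
$$

The probability flow is

$$
\frac{dy_r}{dr}=b_r(y_r), \tag{3}
$$

and $T_\sigma(y)$ is the limit as $r\to0$ of the solution with $y_\sigma=y$.

**Link to Flow Matching.** With $t=1/(1+r)$, the curve $ty_r$ solves the FM equation for the independent coupling between a Gaussian and $\mu$. If $\gamma_t$ is the FM flow map and $t=1/(1+\sigma)$, then $T_\sigma(y)=\gamma_1(\gamma_t^{-1}(ty))$. For finitely supported $\mu$, the decision regions of $T_\sigma$ are thus the cells of [18], transported to time $t$ and rescaled.

**Stochastic samplers.** For $\kappa\in[0,1]$, start from $U_\sigma=Y_\sigma$ and solve, with decreasing $r$ and fresh noise,

$$
dU_r=(1+\kappa)\,b_r(U_r)\,dr+\sqrt{2\kappa r}\,d\overline W_r. \tag{4}
$$

We use the standard time-reversal theorem [2, 7] in the following form. Each $U_r$ has density $p_r$, and on every interval $[\epsilon,\sigma]$ the process, read with increasing $r$, solves

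$$
dU_r=(1-\kappa)\,b_r(U_r)\,dr+\sqrt{2\kappa r}\,dW_r, \tag{5}
$$

where the increments of $W$ after time $r$ are independent of $U_r$. The finite-energy hypothesis of [7] holds because $\|b_r(Y_r)\|^2\le d$. This bound also shows that $U_0=\lim_{r\to0}U_r$ exists in $L^2$ and has law $\mu$. We write $D_\kappa(\sigma)=\mathbb E|U_0-X|^2$, so that $D_0=D_{\rm flow}$ and $D_1=D_{\rm post}$.

## 3 Some Preliminary Results

We collect three elementary facts, proved in Appendix A.

**Existence of the decoder.** The first fact is known; see [18, Appendix A] and [6].

**Lemma 1.** *For $0<r\le\sigma$, the solution map $\Phi_{r,\sigma}$ of (3) from level $r$ to level $\sigma$ is a diffeomorphism that pushes $p_r$ to $p_\sigma$. As $r\to0$, the trajectory $y_r=\Phi_{r,\sigma}^{-1}(Y_\sigma)$ converges almost surely and in $L^2$. Its limit $T_\sigma(Y_\sigma)$ has law $\mu$, and*
$$\|Y_\sigma-T_\sigma(Y_\sigma)\|\le\int_0^\sigma\|b_r(Y_r)\|\,dr.$$

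**Contraction toward the noise.** The decoder can be discontinuous. In the direction of increasing noise, however, the Jacobian has a bound that does not depend on $\mu$. Controlling this Jacobian by the sign of a Hessian goes back to Kim and Milman [10]. Along a path of (5), define $J_{r,q}$ for $r\le q$ by

$$
\partial_qJ_{r,q}=-\frac{1-\kappa}{q}K_q(U_q)J_{r,q},\qquad J_{r,r}=I. \tag{6}
$$

**Lemma 2.** *We have $|J_{r,q}|_{\rm op}\le1$. For fixed $W$, the Jacobian of the solution map $U_r\mapsto U_q$ of (5) is $(q/r)^{1-\kappa}J_{r,q}$.*

**Integration by parts.** We need Stein's identity under weak integrability assumptions.

**Lemma 3.** *If $G$ is a $C^1$ vector field with $G\in L^2(p_r)$ and $\operatorname{div}G\in L^1(p_r)$, then*
$$\mathbb E\langle b_r(Y_r),G(Y_r)\rangle=r\,\mathbb E\operatorname{div}G(Y_r).$$

## 4 Mean Squared Error of the Flow Decoder

We first measure the error in the Euclidean norm, for which the noise is isotropic.

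### 4.1 An Exact Formula

Posterior sampling has error $2\,\mathbb E\operatorname{tr}C_\sigma(Y_\sigma)$. The error of the other samplers is obtained by inserting a contraction in this trace.

**Theorem 4.** *For every $\sigma>0$ and $\kappa\in[0,1]$,*

$$
D_\kappa(\sigma)=2\,\mathbb E\operatorname{tr}\big(C_\sigma(Y_\sigma)\,\overline J\big),\qquad 
\overline J=\int_0^\sigma J_{r,\sigma}\,\frac{(1+\kappa)r^\kappa}{\sigma^{1+\kappa}}\,dr,\qquad |\overline J|_{\rm op}\le1. \tag{7}
$$

*If $\mu$ is not a point mass and $\kappa<1$, then $D_\kappa(\sigma)<D_{\rm post}(\sigma)$. In particular,*
$$D_{\rm flow}(\sigma)<D_{\rm post}(\sigma).$$

The proof is in Appendix B.1. Since the output has law $\mu$, its error is twice the expected inner product of the displacement $Y_\sigma-U_0$ with $m_\sigma(Y_\sigma)$. The displacement is an integral of scores, up to a martingale. We pull $m_\sigma$ back to each intermediate level and integrate by parts there, so that only the Jacobian of Lemma 2 appears. Derivatives of a different transport map are used to build Stein kernels in [16].

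The inequality cannot be improved by a constant factor. For $\mu=\mathcal N(0,1)$ and $q=\sqrt{1+\sigma^2}$, we have $T_\sigma(y)=y/q$ and $D_{\rm flow}/D_{\rm post}=q/(q+1)$, which tends to $1$ as $\sigma\to\infty$.

In the compression scheme of [21], both decoders read the same bits. Theorem 4 therefore shows that flow decoding has lower distortion than ancestral decoding for every nonconstant square-integrable source and at every rate.

### 4.2 The Gain at Small Noise

Formula (7) places the whole error where the posterior is uncertain. This allows us to evaluate it for discrete data without describing the cells globally.

**Theorem 5.** *Let $\sigma\to0$.*

1. *If $\mu$ has a density, then $D_{\rm flow}/D_{\rm post}\to1/2$.*
2. *If $\mu$ has finite support with at least two points, then $D_{\rm flow}/D_{\rm post}\to2/\pi$. Moreover, $D_{\rm flow}$ is asymptotically equal to the smallest error of any decoder with values in the support.*

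The proof is in Appendix B.2. The first part removes the smoothness assumption from the 3 dB law of [21], by an argument in the spirit of [23]. The second part gives a gain of about 1.96 dB for every finite dataset. It uses the capture argument of [18], applied to the segment joining two closest atoms. For scalar constellations, the asymptotics of the MMSE and of the optimal error probability are known [1].

## 5 Error of General Features

We now consider an arbitrary feature $f$. No regularity is assumed, and $f$ need not be related to the geometry of the noise.

### 5.1 Comparison on Average

The positivity behind (7) is special to the identity feature, whose posterior mean has a positive semidefinite Jacobian. For other features, the comparison survives after integration over the noise level.

**Theorem 6.** *For every feature $f$ and every $\sigma>0$,*
$$
\int_0^\sigma D^f_{\rm flow}(r)\,\frac{dr}r\le\int_0^\sigma D^f_{\rm post}(r)\,\frac{dr}r .
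$$

The proof is in Appendix C.1. The Gaussian example above shows that the constant $1$ is again optimal.

### 5.2 Capture at a Single Noise Level

For $\delta\in(0,1]$, let $\Lambda(\delta)$ be the smallest constant such that
$$
D^f_{\rm flow}(\sigma)\le\Lambda(\delta)\,D^f_{\rm post}(e^\delta\sigma)
$$
for all $d$, $\mu$, $f$ and $\sigma$. Finiteness of $\Lambda(\delta)$ means that the flow preserves every feature that can be inferred at a slightly higher noise level.

**Theorem 7.** *We have $\Lambda(\delta)\le\frac18\big(5+\sqrt{\log(1/\delta)}\big)^2$.*

The proof is in Appendix C.2. We smooth the best estimator at level $e^\delta\sigma$ by the heat equation, and bound its variation along the flow with a Hermite expansion.

**Corollary 8.** *Let $\operatorname{lab}$ be a measurable label with countably many values. Let $\varepsilon(\sigma)$ be the Bayes error for predicting $\operatorname{lab}(X)$ from $Y_\sigma$. Then*
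$$
\varepsilon(\sigma)\le\mathbb P\big(\operatorname{lab}(T_\sigma(Y_\sigma))\ne\operatorname{lab}(X)\big)\le2\Lambda(\delta)\,\varepsilon(e^\delta\sigma).
$$

The lower bound is the definition of the Bayes error. For the upper bound, let $f$ be the one-hot label. Then $D^f_{\rm flow}$ is twice the middle term. If $\pi_c$ are the posterior class probabilities, then $D^f_{\rm post}=2\,\mathbb E(1-\sum_c\pi_c^2)\le4\varepsilon$.

Bounds on the noise level below which the reverse SDE retains a class, or the identity of a training point, such as those studied in [4, 12], therefore transfer to the deterministic sampler. The capture results [3, 18, 22] hold for individual trajectories, but require separated atoms or clusters. Corollary 8 holds in probability and requires neither.

### 5.3 A Counterexample at Equal Noise Levels

The change of noise level in Theorem 7 is necessary, and the leading constant is exact.

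**Theorem 9.** *As $\delta\to0$, we have $\Lambda(\delta)=(\frac18+o(1))\log(1/\delta)$. In particular,*
$$\sup_{d,\mu,f,\sigma}\frac{D^f_{\rm flow}(\sigma)}{D^f_{\rm post}(\sigma)}=\infty,$$
*where the supremum is over nonconstant features. The lower bound holds with smooth densities and scalar polynomial features.*

The construction is in Appendix C.3. Under isotropic noise, a normalized sum of many Hermite polynomials of degree $k$ behaves like a Gaussian coordinate whose clock runs $k$ times faster. We use $n\approx1/\delta$ such coordinates and couple them through one approximate linear constraint. Their noises are independent, and they change the feature by about $\sqrt{\log n}$. The corrections made by the flow are all driven by the same residual of the constraint. They add coherently, to about $\frac12\log n$.

## 6 Conclusion and Discussion

The exact flow always reconstructs more accurately than posterior sampling in mean squared error. Thus the curved cells found in [18] do not prevent it from being a good decoder, and at small noise it is asymptotically optimal among decoders that return a data point. For other features, the comparison holds on average, and its failure at a single noise level has a sharp logarithmic size.

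**Limitations and future directions.** Our proofs use the exact marginals of the flow. They do not cover learned scores, or DDIM with a fixed finite grid. The counterexample needs high dimension, and we do not know the worst ratio at equal noise levels in a fixed dimension. Finally, Theorem 4 puts the flow within a factor two of the best decoder with output law $\mu$, and the optimal factor in that comparison remains open.

## A Proofs of the Preliminary Results

**Proof of Lemma 1.** The posterior at $y$ reweights $\mu$ by a decreasing function of $|x-y|^2$. Chebyshev's association inequality therefore gives
$$r^2|b_r(y)|^2\le\mathbb E\big[|X-y|^2\,\big|\,Y_r=y\big]\le\mathbb E|X-y|^2.$$
Thus $b$ is smooth and has linear growth, locally uniformly in $r>0$, and its flow consists of global diffeomorphisms. Since $\partial_rp_r=r\Delta p_r=-\operatorname{div}(p_rb_r)$, Liouville's formula shows that the flow transports the densities $p_r$.

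By Minkowski's inequality, the length of $(y_r)_{0<r\le\sigma}$ has $L^2$ norm at most $\int_0^\sigma\|b_r(Y_r)\|dr\le\sigma\sqrt d$. This gives the convergence and the bound. The limit has law $\mu$ because $p_r$ converges weakly to $\mu$. ∎

**Proof of Lemma 2.** Since $K_q\succeq0$, equation (6) gives $\partial_q|J_{r,q}v|^2\le0$ for every vector $v$. The noise in (5) is additive, so for fixed $W$ the solution map is smooth. By (2), its Jacobian $A_q$ satisfies $\partial_qA_q=\frac{1-\kappa}q(I-K_q(U_q))A_q$ and $A_r=I$. This equation is solved by $(q/r)^{1-\kappa}J_{r,q}$. ∎

**Proof of Lemma 3.** The field $p_rG$ is integrable, and so is its divergence $p_r(\operatorname{div}G-\langle b_r,G\rangle/r)$. Test against a cutoff $\chi(\cdot/R)$ and let $R\to\infty$. This shows that the divergence has integral zero. ∎

## B Proofs for the Mean Squared Error

### B.1 Proof of Theorem 4

Write $Y=Y_\sigma=U_\sigma$ and $m=m_\sigma(Y)$. Given $Y$, the variables $U_0$ and $X$ are independent, so $\mathbb E\langle U_0,X\rangle=\mathbb E\langle U_0,m\rangle$. Also,
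$$\mathbb E|U_0|^2=\mathbb E|X|^2=\mathbb E\langle Y,X\rangle=\mathbb E\langle Y,m\rangle.$$
The stochastic integral in (4) has mean zero given $Y$. Hence

$$
D_\kappa(\sigma)=2\,\mathbb E\langle Y-U_0,m\rangle
=2(1+\kappa)\int_0^\sigma\mathbb E\langle b_r(U_r),m_\sigma(U_\sigma)\rangle\,dr. \tag{8}
$$

Fix $r>0$. Let $\Phi$ be the solution map of (5) from $r$ to $\sigma$, which is independent of $U_r$. Put $G=m_\sigma\circ\Phi$. Then $G(U_r)=m_\sigma(U_\sigma)$, and Lemma 2 gives
$$
\operatorname{div}G(U_r)=(\sigma/r)^{1-\kappa}\operatorname{tr}\big(K_\sigma(U_\sigma)J_{r,\sigma}\big).
$$
For $K\succeq0$, we have $|\operatorname{tr}(KJ)|\le|J|_{\rm op}\operatorname{tr}K$. Thus $G(U_r)$ is square-integrable and $\operatorname{div}G(U_r)$ is integrable. By Fubini's theorem, Lemma 3 applies for almost every $\Phi$. Averaging over $\Phi$ yields
$$
\mathbb E\langle b_r(U_r),m_\sigma(U_\sigma)\rangle=\frac{r^\kappa}{\sigma^{1+\kappa}}\,\mathbb E\operatorname{tr}\big(C_\sigma(Y)J_{r,\sigma}\big).
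$$
Inserting this in (8) proves the formula. The weight in (7) integrates to one, so $\overline J$ is a contraction.

For strictness, suppose that $\mu$ is not a point mass and $\kappa<1$. Every posterior is equivalent to $\mu$, so $C=C_\sigma(Y)$ is nonzero. Along each path, (6) gives
$$
\operatorname{tr}(CJ_{r,\sigma})=\operatorname{tr}C-\frac{(1-\kappa)(\sigma-r)}{\sigma^3}\operatorname{tr}(C^2)+o(\sigma-r)\qquad\text{as }r\uparrow\sigma.
$$
The inequality $\operatorname{tr}(CJ_{r,\sigma})\le\operatorname{tr}C$ holds for all $r$ and is therefore strict on an interval. Hence $\operatorname{tr}(C\overline J)<\operatorname{tr}C$ almost surely. ∎

### B.2 Proof of Theorem 5

**Densities.** Suppose that $\mu$ has density $p$. Then
$$p_r(y)b_r(y)=\mathbb E\big[Z\,(p(y-rZ)-p(y))\big].$$
Continuity of translations in $L^1$ gives $\mathbb E|b_r(Y_r)|\to0$. Since $b_r(Y_r)$ is bounded in $L^4$, it also tends to zero in $L^2$. By Lemma 1 and (2), both $T_\sigma(Y_\sigma)$ and $m_\sigma(Y_\sigma)$ are at $L^2$ distance $o(\sigma)$ from $Y_\sigma$. Hence $D_{\rm flow}\sim d\sigma^2$ and $D_{\rm post}\sim2d\sigma^2$.

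**Finite support.** Let $\mu=\sum_iw_i\delta_{a_i}$ with all $w_i>0$. Put $\ell_{ij}=|a_j-a_i|$, $e_{ij}=(a_j-a_i)/\ell_{ij}$ and $\ell=\min_{i\ne j}\ell_{ij}$. Let $\alpha_i$ be the posterior weights.

*Step 1: reduction to closest pairs.* We have $C_\sigma=\sum_{i<j}\ell_{ij}^2\alpha_i\alpha_je_{ij}e_{ij}^\top$. Theorem 4 gives

$$
D_{\rm flow}=2\sum_{i<j}\ell_{ij}^2\int\langle e_{ij},\overline Je_{ij}\rangle\,\alpha_i\alpha_j\,p_\sigma\,dy. \tag{9}
$$

The same expression with $I$ in place of $\overline J$ equals $D_{\rm post}$.

For a given pair, write $y=\frac12(a_i+a_j)+\xi e_{ij}+\sigma\zeta$ with $\zeta\perp e_{ij}$, and set
$$
\tau=\frac12\log\frac{\alpha_j}{\alpha_i}=\frac{\ell_{ij}\xi}{2\sigma^2}+\tau_*,\qquad 
\tau_*=\frac12\log\frac{w_j}{w_i},\qquad 
A_{ij}=\frac{\sigma\sqrt{w_iw_j}}{\sqrt{2\pi}\,\ell_{ij}}\,e^{-\ell_{ij}^2/(8\sigma^2)}.
$$
With $\mathsf N$ denoting the standard Gaussian measure, a change of variables gives

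$$
\alpha_i\alpha_jp_\sigma\,dy=A_{ij}\,(\alpha_i+\alpha_j)\,e^{-\xi^2/(2\sigma^2)}\operatorname{sech}\tau\;d\tau\,\mathsf N(d\zeta). \tag{10}
$$

Each integral in (9) is thus at most $\pi A_{ij}$ in absolute value. Let $A$ be the sum of the $A_{ij}$ over pairs with $\ell_{ij}=\ell$. All other pairs contribute $o(A)$.

*Step 2: capture by a segment.* Fix a closest pair and write $e=e_{ij}$. For a third atom $a$ and $y=(1-\theta)a_i+\theta a_j$ with $\theta\in[0,1]$,
$$|a-y|^2=(1-\theta)|a-a_i|^2+\theta|a-a_j|^2-\theta(1-\theta)\ell^2\ge\tfrac34\ell^2.$$
Consider the tube of points within $\ell/8$ of $[a_i,a_j]$. Each point of the tube is within $5\ell/8$ of $a_i$ or $a_j$, and at least $(\sqrt3/2-1/8)\ell>5\ell/8$ from every other atom. At level $r$, the other atoms therefore have total posterior weight $O(e^{-c/r^2})$ in the tube, for some $c>0$.

Fix $\zeta$ and a starting value $\tau=\tau_0\ne0$. As $\sigma\to0$, the starting point $y_\sigma$ tends to the midpoint of the segment. In the time $s=\log(\sigma/r)$, the flow is $y'=m_r(y)-y$. Thus $y(s)$ is a convex combination of $y(0)$ and earlier values of $m_r$. While the trajectory is in the tube, these values are within $O(e^{-c/\sigma^2})$ of the segment. For small $\sigma$, the trajectory consequently never leaves the tube.

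*Step 3: the Jacobian.* Let $\tau(s)$ be half the log-odds of the pair along the trajectory, and let $\lambda=\ell^2/(4r^2)$. By Step 2,
$$
m_r=\frac{a_i+a_j}2+\frac\ell2\tanh(\tau)\,e+O(e^{-c/r^2}),\qquad K_r=\lambda\operatorname{sech}^2(\tau)\,ee^\top+O(r^{-2}e^{-c/r^2}).
$$
Differentiating $\tau=\ell\xi/(2r^2)+\tau_*$ gives
$$\tau'=\lambda\tanh\tau+\tau-\tau_*+o(1),$$
uniformly in $s\ge0$ as $\sigma\to0$.

Exchanging the atoms if necessary, assume $\tau_0>0$. For small $\sigma$, we have $\tau'\ge\frac12\lambda\tanh\tau$ whenever $\tau\ge\tau_0$. So $\tau$ increases, and $\tau(s)\to\infty$ as $\sigma\to0$ for each fixed $s>0$. By dominated convergence,
$$
\int_0^s\lambda\operatorname{sech}^2\tau\,ds'=\int_{\tau_0}^{\tau(s)}\frac{\operatorname{sech}^2\tau}{\tau'/\lambda}\,d\tau
\;\longrightarrow\;\int_{\tau_0}^\infty\frac{\operatorname{sech}^2\tau}{\tanh\tau}\,d\tau=-\log\tanh\tau_0 .
$$

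As a function of $s$, the matrix $J=J_{r,\sigma}$ solves $J'=-JK_r$ with $J(0)=I$. Replace $K_r$ by its rank-one part. Both equations generate contractions, so Duhamel's formula bounds the change in $J$ by the integral of the error in $K_r$, which is $o(1)$. It follows that $\langle e,J_{r,\sigma}e\rangle\to|\tanh\tau_0|$ for each fixed $r/\sigma\in(0,1)$. By bounded convergence, the same limit holds for $\overline J$.

*Conclusion.* For a closest pair and fixed $(\tau,\zeta)$, the factors $\alpha_i+\alpha_j$ and $e^{-\xi^2/(2\sigma^2)}$ in (10) tend to one. Since $\int\operatorname{sech}=\pi$ and $\int|\tanh|\operatorname{sech}=2$, dominated convergence gives
$$D_{\rm flow}\sim4\ell^2A,\qquad D_{\rm post}\sim2\pi\ell^2A.$$

By Step 2, distinct closest pairs have distinct midpoints. Choose disjoint fixed balls $B_{ij}$ around these midpoints. Any decoder with values in the support has error at least
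$$\ell^2\sum_{\text{closest pairs}}\int_{B_{ij}}\min(\alpha_i,\alpha_j)\,p_\sigma\,dy.$$
In the coordinates above, the measure being integrated is $2A_{ij}e^{-\xi^2/(2\sigma^2)}e^{-|\tau|}d\tau\,\mathsf N(d\zeta)$. The lower bound is therefore $(4+o(1))\ell^2A$. ∎

## C Proofs for General Features

In Theorems 6 and 7, it suffices to treat scalar features and then sum over an orthonormal basis. Write
$$u_r(y)=\mathbb E[f(X)\mid Y_r=y],\qquad M(r)=\tfrac12D^f_{\rm post}(r).$$
Let $(y_r)_{0\le r\le\sigma}$ be the trajectory of Lemma 1. For every $r$, we have $y_r\sim p_r$ and $y_0=T_r(y_r)$.

### C.1 Proof of Theorem 6

Put $\phi_r=u_r(y_r)$. Orthogonality of conditional expectation gives

$$
D^f_{\rm flow}(r)=M(r)+\|f(y_0)-\phi_r\|^2. \tag{11}
$$

*Step 1: a correlation identity.* Assume first that $f$ is bounded. Then
$$
\nabla u_r=r^{-2}\,\mathbb E[(f(X)-u_r)(X-m_r)\mid Y_r=\cdot\,],\qquad 
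\Delta u_r=r^{-4}\,\mathbb E[(f(X)-u_r)|X-m_r|^2\mid Y_r=\cdot\,].
$$
Thus $\nabla u_r\in L^2(p_r)$ and $\Delta u_r\in L^1(p_r)$, locally uniformly in $r>0$. Together with Lemma 2, these bounds justify the integrations below.

Both $p_r$ and $p_ru_r$ solve $\partial_r=r\Delta$, so $\partial_ru_r=r\Delta u_r-2\langle b_r,\nabla u_r\rangle$. This evolution is studied for log-concave measures in [11]. Along the flow, it becomes
$$\dot\phi_q=\big(q\Delta u_q-\langle b_q,\nabla u_q\rangle\big)(y_q).$$
For $q<r$, apply Lemma 3 at level $q$ to $G=(u_r\circ\Phi_{q,r})\nabla u_q$. By Lemma 2,

$$
\mathbb E[\phi_r\dot\phi_q]=-r\,\mathbb E\big\langle\nabla u_r(y_r),J_{q,r}\nabla u_q(y_q)\big\rangle. \tag{12}
$$

*Step 2: an energy inequality.* Fix $\epsilon>0$ and define $V_r=\int_\epsilon^rJ_{q,r}\nabla u_q(y_q)\,dq$. Then $V_\epsilon=0$ and $\dot V_r=-K_r(y_r)V_r/r+\nabla u_r(y_r)$. Hence
$$\frac d{dr}|V_r|^2\le2\langle V_r,\nabla u_r(y_r)\rangle.$$
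Integrating (12) over $q\in[\epsilon,r]$ gives
$$
2r\,\mathbb E\langle V_r,\nabla u_r(y_r)\rangle=2\,\mathbb E[\phi_r(\phi_\epsilon-\phi_r)]
=M(r)-M(\epsilon)-\|\phi_\epsilon-\phi_r\|^2 .
$$
Since $\mathbb E|V_\sigma|^2\ge0$, we conclude that

$$
\int_\epsilon^\sigma\|\phi_\epsilon-\phi_r\|^2\,\frac{dr}r\le\int_\epsilon^\sigma M(r)\,\frac{dr}r. \tag{13}
$$

*Step 3: passage to the limit.* The maps $f\mapsto\phi_r$ are $L^2$ contractions, so (13) extends to all $f\in L^2(\mu)$. For bounded Lipschitz $f$,
$$\|\phi_\epsilon-f(y_\epsilon)\|\le\|f(X)-f(Y_\epsilon)\|\to0,$$
and $f(y_\epsilon)\to f(y_0)$ in $L^2$. By density, $\phi_\epsilon\to f(y_0)$ for every $f\in L^2(\mu)$. Apply Fatou's lemma to (13) and use (11). ∎

### C.2 Proof of Theorem 7

Both errors in (1) are continuous in $f\in L^2(\mu)$, so we may assume that $f$ is bounded. Put $\sigma'=e^\delta\sigma$ and $M'=M(\sigma')$. For $0\le r\le\sigma$, define
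$$v_r(y)=\mathbb E\,u_{\sigma'}\big(y+\sqrt{\sigma'^2-r^2}\,Z\big).$$
This function is smooth with bounded derivatives on $[0,\sigma]\times\mathbb R^d$, and $\partial_rv_r=-r\Delta v_r$.

Expand $u_{\sigma'}(x+\sigma'z)=\sum_{k\ge0}h_k(x,z)$ into Hermite components of degree $k$ in $z$. Then $h_0=v_0(x)$, and Mehler's formula gives
$$v_r(x+rz)=\sum_{k\ge0}(r/\sigma')^kh_k(x,z).$$
Put $\omega_k=\|h_k(X,Z)\|^2$. By orthogonality, $M'=\|f(X)-v_0(X)\|^2+\sum_{k\ge1}\omega_k$, and

$$
\|f(X)-v_r(Y_r)\|^2\le M'\qquad(0\le r\le\sigma). \tag{14}
$$

Along the flow, $\frac d{dr}v_r(y_r)=(-r\Delta v_r+\langle b_r,\nabla v_r\rangle)(y_r)$. The operator $-\Delta_z+z\cdot\nabla_z$ multiplies $h_k$ by $k$. Since $b_r(Y_r)=\mathbb E[Z\mid Y_r]$, this gives
$$
\big(-r\Delta v_r+\langle b_r,\nabla v_r\rangle\big)(Y_r)=\frac1r\,\mathbb E\Big[\sum_{k\ge1}k(r/\sigma')^kh_k(X,Z)\,\Big|\,Y_r\Big].
$$
The variables $y_r$ and $Y_r$ have the same law. The inequalities of Jensen and Minkowski, with $s=\log(\sigma'/r)$, therefore yield
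$$
\|v_\sigma(Y_\sigma)-v_0(y_0)\|\le\int_\delta^\infty\sqrt{S(s)}\,ds,\qquad S(s)=\sum_{k\ge1}k^2\omega_ke^{-2ks}.
$$

We have $\int_0^\infty sS(s)\,ds=\frac14\sum_{k\ge1}\omega_k\le M'/4$. By Cauchy–Schwarz, the integral over $[\delta,1]$ is at most $\frac12\sqrt{M'\log(1/\delta)}$. For $s\ge1$, we have $ke^{-ks}\le e^{-s}$, so the remaining integral is at most $\sqrt{M'}/e$.

Finally, apply (14) at $r=0$, using $y_0\sim\mu$, and at $r=\sigma$. The triangle inequality gives
$$
\|f(y_0)-f(X)\|\le\Big(2+\frac1e+\frac12\sqrt{\log(1/\delta)}\Big)\sqrt{M'} .
$$
The claim follows from $2+1/e<5/2$ and $M'=\frac12D^f_{\rm post}(\sigma')$. ∎

### C.3 Proof of Theorem 9

Only the lower bound remains. Put $n=\lfloor1/\delta\rfloor$, and define $a,c\in\mathbb R^n$ and diagonal matrices by
$$
a_k=k^{-1/2},\qquad c_k=k^{1/2},\qquad E_t=\operatorname{diag}\big(e^{k(t-1)}\big)_{k\le n},\qquad V_t=E_t^2-E_0^2 .
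$$
We write $\mathsf N$ for the standard Gaussian measure in any dimension.

*Step 1: a Gaussian model with different clocks.* Let $\Theta_t$ be the diffusion on $\mathbb R^n$ with generator $\sum_kk(\partial_k^2-\theta_k\partial_k)$ and semigroup $Q_t$. Start it from a nondegenerate centered Gaussian $\nu$, and let $G_t$ be its density with respect to $\mathsf N$. Its probability flow is the linear equation
$$\dot\theta_t=\beta_t(\theta_t),\qquad\beta_{t,k}=-k\,\partial_k\log G_t,\qquad\theta_0\sim\nu.$$

The inverse covariance of $E_t\Theta_t$ is $\Pi_t=(I+\Pi_0V_t)^{-1}\Pi_0$. For $\eta_t=E_t\theta_t$ and $\psi_t=\Pi_t\eta_t$, differentiation gives
$$
\dot\eta_t=\tfrac12\dot V_t\psi_t,\qquad\dot\psi_t=-\tfrac12\Pi_t\dot V_t\psi_t,\qquad\psi_0\sim\mathcal N(0,\Pi_0).
$$
Consider the displacement
$$\Xi=\langle a,E_1\theta_1-E_0\theta_0\rangle=\frac12\int_0^1\langle a,\dot V_t\psi_t\rangle\,dt.$$
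The variance of the last expression is defined for all positive semidefinite $\Pi_0$ and is continuous in $\Pi_0$.

Let $S_t=c^\top E_t^2c=\sum_{k\le n}ke^{-2k(1-t)}$. At $\Pi_0=cc^\top/S_0$, we have $\Pi_t=cc^\top/S_t$ and $\psi_t=c\,\zeta/\sqrt{S_t}$, for a single standard Gaussian $\zeta$. Since $\frac12a^\top\dot V_tc=S_t$, the displacement is $I_n\zeta$, where $I_n=\int_0^1\sqrt{S_t}\,dt$. By continuity, we can fix a positive definite $\Pi_0$, and hence $\nu$, such that

$$\|\Xi\|>I_n-1. \tag{15}$$

Summing the differentiated geometric series gives
$$S_{1-s}\ge\frac{1-e^{-2ns}(1+2ns)}{4\sinh^2s}.$$
Integrating the square root over $s\in[(\log n)/n,1]$ shows that $I_n\ge(\frac12-o(1))\log n$.

*Step 2: realization with isotropic noise.* This step is a flow version of the classical fluctuation limit for independent diffusions [9]. Let $H_k$ be the Hermite polynomial of degree $k$, normalized in $L^2(\mathsf N)$. For $x\in\mathbb R^{n\times N}$, put
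$$g_k(x)=N^{-1/2}\sum_{i\le N}H_k(x_{k,i}),\qquad k\le n.$$
Let $L=\Delta-x\cdot\nabla$, with semigroup $P_t$. Then $Lg_k=-kg_k$, and $\nabla g_k\perp\nabla g_l$ for $k\ne l$. Under $\mathsf N$, the vector $g$ has identity covariance and converges in law to a standard Gaussian as $N\to\infty$. Moreover, $|\nabla g_k|^2\to k$ in $L^2(\mathsf N)$.

Choose a smooth compactly supported $\chi:\mathbb R^n\to[0,1]$ that equals one near the origin. For an integer $j\ge1$, define
$$F=\frac{\chi(\cdot/j)\,G_0}{z_j},\qquad \mu=\frac{(F\circ g)\,\mathsf N}{z_{j,N}},$$
where $z_j$ and $z_{j,N}$ normalize $F\mathsf N$ and $\mu$. Then $z_j\to1$ as $j\to\infty$, and $z_{j,N}\to1$ as $N\to\infty$ for fixed $j$. The measure $\mu$ has a smooth density and all moments.

Put $\sigma(t)^2=e^{2t}-1$ and $\varphi_t=P_t(F\circ g)$. The pair $(X,e^{-t}Y_{\sigma(t)})$ has the law of $(\xi_0,\xi_t)$, where $\xi$ is the diffusion with generator $L$ started from $\mu$. The rescaled flow $x_t=e^{-t}y_{\sigma(t)}$ satisfies
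$$\dot x_t=-\nabla\log\varphi_t(x_t),\qquad x_t\sim\varphi_t\mathsf N/z_{j,N}.$$

The functions $F_t=Q_tF$ and their spatial derivatives are bounded uniformly in $t$. The difference $w_t=\varphi_t-F_t\circ g$ satisfies $w_0=0$ and
$$(\partial_t-L)w_t=\sum_k\big(|\nabla g_k|^2-k\big)\,(\partial_k^2F_t)\circ g .$$
As $N\to\infty$, the right side tends to zero in $L^2(\mathsf N)$, uniformly in $t$. Use Duhamel's formula and $\|\nabla P_sh\|_{L^2(\mathsf N)}\le s^{-1/2}\|h\|_{L^2(\mathsf N)}$. It follows that $w_t$ and $\nabla w_t$ tend to zero in $L^2(\mathsf N)$, uniformly on $[0,1]$.

By Cauchy–Schwarz and the central limit theorem,
$$
\begin{aligned}
\mathbb E\Big|\frac d{dt}g_k(x_t)-\beta_{t,k}(g(x_t))\Big|
&=\frac1{z_{j,N}}\int\big|\langle\nabla g_k,\nabla\varphi_t\rangle+\beta_{t,k}(g)\,\varphi_t\big|\,d\mathsf N\\
&\xrightarrow[N\to\infty]{}\int|k\,\partial_kF_t+\beta_{t,k}F_t|\,d\mathsf N
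=k\int\Big|\partial_k\frac{F_t}{G_t}\Big|\,G_t\,d\mathsf N .
\end{aligned}
$$
The limiting integrand has linear growth, so the second moments of $g$ give uniform integrability. The convergence is bounded in $t\in[0,1]$.

By Bayes' rule,
$$\frac{F_t}{G_t}(\theta)=z_j^{-1}\,\mathbb E[\chi(\Theta_0/j)\mid\Theta_t=\theta].$$
The conditional law of $\Theta_0$ is Gaussian. Its covariance does not depend on $\theta$, and its mean is linear in $\theta$ with coefficients bounded on $[0,1]$. Hence $|\nabla(F_t/G_t)|=O(1/j)$ uniformly.

Now let $j\to\infty$, with $N=N_j$ growing fast enough. Then $g(x_0)$ converges in law to $\nu$, and
$$\mathbb E\int_0^1\Big|\frac d{dt}g(x_t)-\beta_t(g(x_t))\Big|\,dt\to0.$$
Since $\beta_t$ is linear with bounded coefficients, Grönwall's lemma shows that $(g(x_0),g(x_1))$ converges in law to the pair $(\theta_0,\theta_1)$ of Step 1.

*Step 3: the two errors.* Define the polynomials $f_t(x)=\langle a,E_tg(x)\rangle$, and take $f=f_0$ as the feature. By (15) and lower semicontinuity of second moments, for large $j$,

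$$\|f_1(x_1)-f(x_0)\|\ge I_n-2. \tag{16}$$

On the other hand, $(\partial_t+L)f_t=0$, so $f_t(\xi_t)$ is a martingale and
$$
\|f_t(\xi_t)-f(\xi_0)\|^2=2\sum_k\frac1k\int_0^te^{2k(s-1)}\,\mathbb E|\nabla g_k(\xi_s)|^2\,ds .
$$
Since $\varphi_s\le\sup F$, the expectation tends to $k$ as $N\to\infty$, uniformly in $s$. For $t\le1+\delta$, the limit of the right side is at most $\sum_{k\le n}e^{2k\delta}/k\le\log n+8$. Enlarging $N_j$ if necessary, we obtain

$$\|f_t(\xi_t)-f(\xi_0)\|^2\le\log n+9\qquad(0\le t\le1+\delta). \tag{17}$$

Take $\sigma=\sigma(1)$. Then $e^\delta\sigma=\sigma(t')$ for some $t'\le1+\delta$. Using $f_{t'}$ as an estimator in (17) gives
$$D^f_{\rm post}(e^\delta\sigma)\le2(\log n+9).$$
Start the flow at $x_1=\xi_1$. Then (16), (17) and the triangle inequality give
$$D^f_{\rm flow}(\sigma)^{1/2}\ge I_n-2-\sqrt{\log n+9}\ge\big(\tfrac12-o(1)\big)\log n .$$
Therefore $\Lambda(\delta)\ge(\frac18-o(1))\log(1/\delta)$. Since $D^f_{\rm post}$ is nondecreasing in the noise level, the same examples make the ratio at equal noise levels unbounded. ∎
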